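# EXACT SIMULATION OF COMPLETE DIFFUSION PATHS UNDER A SHARP CONDITION ON THE DRIFT

Claude

*Autonomous unpublished manuscript*

The algorithm of Beskos and Roberts consults the drift of a scalar diffusion finitely often, after which the whole path can be filled in without it. We determine how much smoothness this requires, in every dimension and with no gradient assumption. The answer is a necessary and sufficient condition on the modulus of smoothness of the drift. The critical Hölder exponent is $1/2$ on the line and $1$ in higher dimensions. For drifts of class $C^{1+\gamma}$ we also give an algorithm whose expected total work is finite and linear in the time horizon.

**1. Introduction.** Let $B$ be a $d$-dimensional Brownian motion and consider the equation

$$
dX_t=\alpha(X_t)\,dt+dB_t,\qquad 0\le t\le T,\quad X_0=x_0. \tag{1}
$$

Beskos and Roberts [3] treat the case where $d=1$, $\alpha$ is differentiable and $\alpha^2+\alpha'$ is bounded. Their Theorem 1 accepts or rejects an entire proposed path after finitely many evaluations. This gives more than exact draws at prescribed times, because the accepted path can be inspected as often as one likes with no further use of $\alpha$. We call a procedure with this property a *path sampler*, and we ask when one exists.

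The boundedness assumption was removed in [1, 2, 8]; see also [19]. Drifts with finitely many known jumps were treated in [9, 11, 18]. These methods eliminate the stochastic integral from Girsanov's formula by Itô's formula. They therefore need a piecewise differentiable drift, which must be a gradient when $d\ge2$.

The closest result without the gradient assumption is that of Blanchet and Zhang [6]. Their algorithm for (1) is stated for the endpoint, but it can be read as a path sampler. It assumes three continuous derivatives and has infinite expected running time. Blanchet, Jin and Liu [5] recently achieved finite expected work for uniformly elliptic diffusions with $C^1_b$ coefficients and for their bridges. They sample at prescribed times, and each additional time calls for new evaluations of the coefficients. The path space method of [7] clips its estimators and bounds the resulting error.

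We prove two results. The first concerns all drifts bounded by $K$ whose second differences at scale $r$ are bounded by $\rho(r)$. Theorem 1 says that this class has a path sampler *if and only if* the following integral converges at zero.

| Dimension | Integral | Case $\rho(r)=r^\beta$ |
|---|---|---|
| $d=1$ | $\int_0\rho(r)\,r^{-3/2}\,dr$ | $\beta>1/2$ |
| $d=2$ | $\int_0\rho(r)\,r^{-2}(\log(1/r))^{-1/2}\,dr$ | $\beta>1$ |
| $d\ge3$ | $\int_0\rho(r)\,r^{-2}\,dr$ | $\beta>1$ |

The sampler uses only values of $\alpha$, and their expected number is linear in $T$. It applies to nowhere differentiable drifts on the line and to nongradient drifts in any dimension.

Theorem 2 counts all operations, in the cost model of [5]. It gives a path sampler of finite expected work for drifts in $C_b^{1+\gamma}$, $\gamma>0$. For $d\ge2$ this covers every Hölder exponent that Theorem 1 permits. To our knowledge, no path sampler of finite expected work was previously available for general nongradient drifts, however smooth.

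Several ingredients are borrowed. Poisson acceptance tests come from [1], and their form for signed estimators is used in [7]. Layers come from [2]. The exponent $1$ is familiar from rough paths [16] and stochastic currents [13], and the exponent $1/2$ from Young integration against local time [12]. Listing the finitely many exceptional variables in Lévy's construction is a device of [4]. Sampling sums before their terms is as in [14], and the conditionally Gaussian structure of iterated integrals is exploited in [20].

Section 2 defines path samplers. Section 3 contains the main theorem and its algorithm, and Section 4 deals with total work. Examples are in Section 5, and Section 6 treats unbounded drifts and lists what remains open. The longer proofs are collected in the Appendix.

**2. Path samplers.** Write $\mathbb W_x$ for Wiener measure started at $x$, with $\mathbb W=\mathbb W_0$, and $\mathbb Q_\alpha$ for the law of (1). For bounded $\alpha$, Girsanov's theorem ([15], Section 3.5) states that up to time $t$ the density of $\mathbb Q_\alpha$ with respect to $\mathbb W_{x_0}$ is

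$$
G_t^\alpha(\omega)=\exp\Big\{\int_0^t\alpha(\omega_s)\cdot d\omega_s-\frac12\int_0^t|\alpha(\omega_s)|^2ds\Big\}.
$$

A *path sampler* for a class $\mathcal A$ of drifts consists of a random seed, whose law does not depend on $\alpha$, and a sequence of measurable rules. Given the seed and the answers so far, a rule either asks for the value of $\alpha$ at a point, or stops and returns a continuous path. For every $\alpha\in\mathcal A$ the procedure must stop almost surely, and its output must have law $\mathbb Q_\alpha$.

A skeleton algorithm fits this definition once the random numbers used for filling in are included in the seed. We make the definition broad so that the impossibility result is strong. Finite implementations are given for the two algorithms of Sections 3 and 4.

Every path sampler obeys the following constraint.

PROPOSITION 1 (Unexamined regions). *Suppose that $\mathcal A$ contains $0$ and a bounded drift $b$ that vanishes outside a Borel set $D$. Run a path sampler on the drift $0$. Let $X$ be its output and $E$ the event that it evaluates no point of $D$. Then, for $t\le T$,*

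$$
\mathrm P[E\mid X_s,\ s\le t]\le G_t^b(X)\qquad\text{a.s.}
$$

PROOF. On $E$, the run with the same seed and drift $b$ receives the same answers and returns the same path. Hence $\mathrm P[E,X\in A]\le\mathbb Q_b(A)=\mathrm E[\mathbf 1_A(X)G_t^b(X)]$ for every set $A$ of paths determined by time $t$. □

**3. The Grid Algorithm.** Throughout, $C$ and $c$ denote positive constants that may change from line to line. Unless indicated otherwise, they depend only on $d$.

3.1. *The conditions and the main theorem.* Fix $K>0$. Let $\rho(r)=g(r^2)$, where $g\not\equiv0$ is continuous, concave and nondecreasing on $[0,\infty)$ with $g(0)=0$. The powers $r^\beta$, $0<\beta\le2$, are examples. Let $\mathcal A(K,\rho)$ be the class of drifts satisfying the next condition.

CONDITION 1. The drift $\alpha:\mathbf R^d\to\mathbf R^d$ is continuous and, for all $y,z$,

$$
|\alpha(z)|\le K,\qquad |\alpha(z+y)-2\alpha(z)+\alpha(z-y)|\le\rho(|y|).
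$$

For $n\ge0$ put

$$
s_n=2^{n/2}\quad(d=1),\qquad s_n=\frac{2^n}{\sqrt{n+1}}\quad(d=2),\qquad s_n=2^n\quad(d\ge3).
$$

CONDITION 2. $\Theta:=K+\sum_{n\ge1}s_n\,\rho(2^{-n})<\infty$.

Since $\rho$ is monotone, this is the integral test of Section 1.

THEOREM 1. *Let $d\ge1$, $T>0$ and $x_0\in\mathbf R^d$.*

(i) *If Condition 2 holds, then $\mathcal A(K,\rho)$ has a path sampler whose expected number of evaluations is at most $C\lceil T(1+\Theta^2)\rceil$.*

(ii) *If Condition 2 fails, then $\mathcal A(K,\rho)$ has no path sampler. This remains true if the class is restricted to gradients of smooth, compactly supported potentials, and each evaluation also reveals the potential and all its derivatives at the point.*

The rest of this section proves (i), using auxiliary results that are proved, together with (ii), in the Appendix.

Part (i) covers all drifts admitted in [3]. Indeed, if $\alpha'+\alpha^2\le k^2$ on $\mathbf R$, then $|\alpha|\le|k|$, since otherwise comparison with the Riccati equation forces a blow-up in one direction. So those drifts are bounded and Lipschitz.

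3.2. *Expanding the stochastic integral.* We keep the stochastic integral in $G^\alpha$ and expand it in integrals that do not involve $\alpha$. Two estimates are needed. The first is a version of Khasminskii's lemma.

PROPOSITION 2. *Let $(f_j)$ be countably many bounded Borel vector fields. Put $N_t=\sum_j|\int_0^tf_j(\omega_s)\cdot d\omega_s|$ and $v=\sup_x\mathrm E_{\mathbb W_x}[N_h]$. Then, for all $x$, $\lambda>0$ and integers $k\ge1$,*

$$
\mathbb W_x\Big[\sup_{t\le h}N_t>k\lambda\Big]\le(v/\lambda)^k.
$$

The second explains the numbers $s_n$.

PROPOSITION 3 (Integrals over a grid). *Let $\psi$ be a Borel vector field that vanishes outside $[-1,1]^d$, with $|\psi|\le1$. For $k\in\mathbf Z^d$ put $Z_{n,k}(t)=\int_0^t\psi(2^n\omega_s-k)\cdot d\omega_s$.*

(i) *For all $x$ and $t\le1$, $\ \mathrm E_{\mathbb W_x}\sum_k|Z_{n,k}(t)|\le C\sqrt t\,s_n$.*

(ii) *Suppose also that $\psi$ is continuous, nonzero and supported in $(0,1)^d$. Let $V_n$ be the sum of $|Z_{n,k}(1)|$ over those $k$ with $2^{-n}(k+(0,1)^d)\subseteq(1,2)^d$. There is $c_\psi>0$ such that $\mathbb W[V_n\ge c_\psi s_n]\ge c_\psi$ for all $n\ge0$.*

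Assume Conditions 1 and 2, and let $x$ be the current position of the diffusion. With $\Lambda(y)=\prod_i(1-|y_i|)^+$, the multilinear interpolant of $\alpha(x+\cdot)$ at level $n$ is

$$
\alpha_n(y)=\sum_k\alpha(x+2^{-n}k)\,\Lambda(2^ny-k).
$$

For $n\ge1$, the difference $\alpha_n-\alpha_{n-1}$ is also a combination of the functions $\Lambda(2^ny-k)$. Its coefficient at $k$ is $\alpha(z)$ minus the average of $\alpha(z+2^{-n}\epsilon)$. Here $z=x+2^{-n}k$, and $\epsilon$ ranges over the vectors with $\epsilon_i=\pm1$ for odd $k_i$ and $\epsilon_i=0$ for even $k_i$. Pairing $\epsilon$ with $-\epsilon$ and using the concavity of $g$, we bound this coefficient by $\frac12\rho(\sqrt d\,2^{-n})\le d\rho(2^{-n})$.

Set $b_0=K$ and $b_n=d\rho(2^{-n})$. For $j=(n,k,i)$ let $f_j(y)=b_n\Lambda(2^ny-k)e_i$. Summing level by level, we obtain

$$
\alpha(x+y)=\sum_ju_jf_j(y),\qquad |u_j|\le1.
$$

Each $u_j$ is determined by at most $2^d+1$ values of $\alpha$. Define

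$$
Z_j=\int_0^hf_j(\omega_s)\cdot d\omega_s,\qquad N=\sum_j|Z_j|.
$$

By Proposition 3(i), the mean of $N$ is at most $C\sqrt h\,\Theta$ from every starting point. Take $h=c/(1+\Theta^2)$, with $c\le1$ so small that this is at most $e^{-3}$. Proposition 2 gives $\mathbb W[N>k]\le e^{-3k}$, and so

$$
\mathrm E_{\mathbb W}[e^{2N}]<12. \tag{2}
$$

Since $\alpha_n\to\alpha(x+\cdot)$ boundedly, the Itô isometry shows that

$$
\int_0^h\alpha(x+\omega_s)\cdot d\omega_s=\sum_ju_jZ_j\qquad\mathbb W\text{-a.s.} \tag{3}
$$

3.3. *A factorization and the algorithm.* A *word* is a finite, possibly empty, sequence $\pi=((j_1,\sigma_1),\dots,(j_m,\sigma_m))$ with $\sigma_l=\pm1$. Put

$$
k_\pi(\omega)=e^{-N}\,\frac{2^m}{m!}\prod_{l=1}^m(\sigma_lZ_{j_l})^+ .
$$

We have $\sum_{j,\sigma}(\sigma Z_j)^+=N$ and $\sum_{j,\sigma}(1+\sigma u_j)(\sigma Z_j)^+=N+\sum_ju_jZ_j$. The exponential series therefore gives

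$$
\sum_\pi k_\pi=e^N,\qquad
\sum_\pi k_\pi\prod_{l=1}^m\frac{1+\sigma_lu_{j_l}}2=\exp\Big\{\sum_ju_jZ_j\Big\}. \tag{4}
$$

Each term of the second sum has two factors. One depends on the path but not on the drift. The other depends on finitely many values of the drift but not on the path.

GRID ALGORITHM
1. DRAW $(\pi,\omega)$ FROM THE LAW $k_\pi(\omega)\,\mathbb W(d\omega)/\mathrm E_{\mathbb W}[e^N]$.
2. FOR EACH LETTER $(j,\sigma)$ OF $\pi$, TOSS A COIN WITH SUCCESS PROBABILITY $(1+\sigma u_j)/2$.
3. FOR EACH POINT $t$ OF A POISSON PROCESS OF RATE $K^2/2$ ON $[0,h]$, TOSS A COIN WITH SUCCESS PROBABILITY $1-|\alpha(x+\omega_t)|^2/K^2$.
4. IF ALL COINS SUCCEED, OUTPUT $x+\omega$. OTHERWISE RESTART.

By (3) and (4), a proposal $\omega$ is made and accepted according to the measure $G_h^\alpha(x+\omega)\,\mathbb W(d\omega)/\mathrm E_{\mathbb W}[e^N]$. The output is thus the diffusion on $[0,h]$ started at $x$.

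By (2), the mean number of proposals is $\mathrm E_{\mathbb W}[e^N]<4$, and the mean length of a proposed word is $\mathrm E_{\mathbb W}[2Ne^N]/\mathrm E_{\mathbb W}[e^N]<12$. Step 3 uses on average $K^2h/2\le1$ points. By Wald's identity, the expected number of evaluations is at most $C$.

The law in step 1 involves neither $\alpha$ nor $x$, so independent draws from it can be placed in the seed. Joining $\lceil T/h\rceil$ pieces by the Markov property proves Theorem 1(i).

There is no need to draw all of $\omega$ in step 1. Let $\mathsf s$ be the finite set of points of $\omega$ unveiled so far, and let $\mathbb W^{\mathsf s}$ be Wiener measure pinned at these points. Given $\pi$ and $\mathsf s$, the law of $\omega$ is proportional to $k_\pi\mathbb W^{\mathsf s}$, both before and after acceptance. These laws do not involve $\alpha$, and they play the part of the Brownian bridges in [3].

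PROPOSITION 4 (Finite implementation). *Suppose that we can compute the numbers $\rho(2^{-n})$, and bounds tending to zero for the tails of the series in Condition 2. Then $\pi$ can be drawn, and $\omega$ can be unveiled exactly at any successively chosen times, with almost surely finitely many operations each and no evaluation of $\alpha$.*

The proof, given in the Appendix, uses numerical integration. It provides no bound on the expected number of arithmetic operations.

**4. Efficiency: the Tree Algorithm.** We now count all work. As in [5], we charge one unit for an arithmetic operation, comparison, square root, exponential, logarithm, uniform draw, memory access or evaluation of $\alpha$. In this section and its proofs, constants may also depend on $\gamma$.

CONDITION 3. For some $\gamma\in(0,1]$, the drift satisfies $|\alpha|\le K$, $|\nabla\alpha|\le K$ and $|\nabla\alpha(y)-\nabla\alpha(z)|\le K|y-z|^\gamma$.

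THEOREM 2. *In every dimension, the drifts satisfying Condition 3 have a path sampler that uses only values of $\alpha$ and has the following properties.*

(i) *It produces a finite record with expected total work at most $C\lceil T(1+K^2)\rceil$.*

(ii) *From this record, with no further evaluation of $\alpha$, the exact value of the path at any time $iT2^{-n}\in[0,T]$ is obtained with expected work at most $C(n+1)^3$.*

The difficulty is that the $n$th dyadic level contributes about $2^{-n/2}$ to the stochastic integral but contains $2^n$ increments. An algorithm that generates this level with probability $2^{-n/2}$ has infinite expected cost. We shall construct Brownian motion so that the required sums over level $n$ cost a polynomial in $n$, and so that all of them obey bounds known in advance.

4.1. *Variates and layers.* By a *variate* we mean a standard normal variable, or a variable $\chi_k-\sqrt{k-1}$, where $\chi_k$ has the chi distribution with $k\ge17$ degrees of freedom. Put $p=10^{-4}$.

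PROPOSITION 5. *For each of these laws there is a procedure that takes an integer $J\ge1$ and returns, in $O(J)$ operations uniformly in $k$, a number $\zeta$ with $\zeta^2\le4J$. If $\mathrm P[J=j]=p(1-p)^{j-1}$, then $\zeta$ has the required law.*

The construction below uses at most $C_02^n$ variates at level $n\ge0$. We reserve that many slots. Each slot $v$ has its own geometric variable $J_v$ and its own randomness for Proposition 5, all independent under a law $\mathrm P$.

Fix an integer $\lambda$ with $(1-p)^\lambda\le1/4$, and $\kappa>0$ with $e^{2\kappa}(1-p)<1$. The *excess* of a slot at level $n$ is $(J_v-\lambda(n+1))^+$. The *layer* $L$ is one plus the sum of all excesses. An excess at level $n$ is positive with probability at most $4^{-n}$ and is then geometric. Therefore

$$
\mathrm E[e^{2\kappa L}]\le\prod_{n\ge0}(1+C4^{-n})^{C_02^n}<\infty. \tag{5}
$$

Our proposal law is $\widetilde{\mathrm P}=e^{\kappa L}\mathrm P/\mathrm E[e^{\kappa L}]$. Under it the slots remain independent. An excess at level $n$ is positive with an explicit probability $q_n$, where $-\log(1-q_n)\le C4^{-n}$. A positive excess is geometric with ratio $e^\kappa(1-p)$.

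The slots with positive excess can thus be drawn as the support of a Poisson process with mass $-\log(1-q_n)$ at each slot of level $n$. We obtain this process by thinning one with mass $C4^{-n}$ per slot, which has finite total mass and geometrically distributed levels. All positive excesses, and hence $L$, are found with expected work at most $C$. The remaining $J_v$ are independent truncated geometric variables. We generate a variate only when it is first needed, and then store it.

4.2. *Constructing the Brownian path.* Let $\mathcal D_n$ be the dyadic subintervals of $[0,1]$ of length $2^{-n}$. For $I\in\mathcal D_n$, let $I'$ and $I''$ be its left and right halves, $\omega_I$ the value of $\omega$ at its left end, and $\Delta_I$ the increment over $I$. Put $x_I=2^{n/2}\Delta_I$. Lévy's construction starts from a standard normal vector $x_{[0,1]}$ and sets

$$
x_{I'}=(x_I+\xi_I)/\sqrt2,\qquad x_{I''}=(x_I-\xi_I)/\sqrt2, \tag{6}
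$$

with independent standard normal vectors $\xi_I$.

Let $I\in\mathcal D_l$, $l\le n$ and $m=2^{n-l}$. Let $\mathbf x$ and $\boldsymbol\xi$ be the $m\times d$ matrices whose rows are the $x_Q$ and $\xi_Q$ with $Q\in\mathcal D_n$, $Q\subseteq I$. Define

$$
\Gamma_{I,n}=\mathbf x^\top\mathbf x,\qquad S_{I,n}=\boldsymbol\xi^\top\boldsymbol\xi,\qquad M_{I,n}=\mathbf x^\top\boldsymbol\xi .
$$

From (6) we get

$$
\Gamma_{I,n+1}=\Gamma_{I,n}+S_{I,n} \tag{7}
$$

and

$$
A_{I,n}:=\sum_{Q\in\mathcal D_n,\ Q\subseteq I}\Delta_{Q'}\Delta_{Q''}^\top=2^{-n-2}\big(\Gamma_{I,n}-S_{I,n}+M_{I,n}^\top-M_{I,n}\big). \tag{8}
$$

Fix $n$ and drop it from the notation. Write $\operatorname{ch}(\Gamma)$ for the upper triangular Cholesky factor, so that $\Gamma=\operatorname{ch}(\Gamma)^\top\operatorname{ch}(\Gamma)$. Fix a power of two $m_0\ge2d+16$. For $m\ge m_0$ put

$$
\mathbf u=\mathbf x\operatorname{ch}(\Gamma_I)^{-1},\qquad F_I=\mathbf u^\top\boldsymbol\xi,\qquad W_I=S_I-F_I^\top F_I .
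$$

Then $M_I=\operatorname{ch}(\Gamma_I)^\top F_I$. The columns of $\mathbf u$ are orthonormal. So, given the increments of level $n$, $F_I$ is a standard Gaussian $d\times d$ matrix, and $W_I$ is an independent Wishart matrix with $m-d$ degrees of freedom.

Wishart matrices are generated by Bartlett's decomposition ([17], Section 3.2). With $k$ degrees of freedom, the Cholesky factor has independent entries, standard normal above the diagonal and $\chi_{k-i+1}$ in position $(i,i)$.

We generate the $\xi_Q$ of level $n$ from the top down. For a matrix $P$ with orthonormal columns, $P_\perp$ denotes the columns that complete it to an orthogonal matrix by the Gram–Schmidt procedure.

*Root.* Draw $F_{[0,1]}$ and $W_{[0,1]}$ from their laws. If $2^n<m_0$, draw all the $\xi_Q$ directly instead, and regard $[0,1]$ as a leaf.

*Split, for $m>m_0$.* Draw a standard Gaussian $d\times d$ matrix $\widetilde Y$ and Wishart matrices $\widetilde W',\widetilde W''$ with $m/2-d$ degrees of freedom. Let $\widetilde W=\widetilde Y^\top\widetilde Y+\widetilde W'+\widetilde W''$ and

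$$
R=\operatorname{ch}(\widetilde W)^{-1}\operatorname{ch}(W_I),\qquad Y=\widetilde YR,\qquad
P=\begin{pmatrix}\operatorname{ch}(\Gamma_{I'})\\ \operatorname{ch}(\Gamma_{I''})\end{pmatrix}\operatorname{ch}(\Gamma_I)^{-1}.
$$

Then set

$$
W_{I'}=R^\top\widetilde W'R,\qquad W_{I''}=R^\top\widetilde W''R,\qquad
\begin{pmatrix}F_{I'}\\F_{I''}\end{pmatrix}=PF_I+P_\perp Y.
$$

*Leaf, for $m=m_0$.* Draw a standard Gaussian $(m_0-d)\times d$ matrix $\widetilde Y$ and set

$$
\boldsymbol\xi=\mathbf uF_I+\mathbf u_\perp\widetilde Y\operatorname{ch}(\widetilde Y^\top\widetilde Y)^{-1}\operatorname{ch}(W_I).
$$

PROPOSITION 6. *Under $\mathrm P$ the path so constructed has law $\mathbb W$. Put $\theta_n=L+(n+1)^2$. Almost surely, for all $l\le n$ and $I\in\mathcal D_l$,*

$$
|\Delta_I|^2\le C2^{-l}\theta_l,\qquad |A_{I,n}|\le C2^{-(n+l)/2}\theta_n. \tag{9}
$$

*For $Q\in\mathcal D_n$, the quantities $\Delta_{Q'}$ and $\Delta_{Q''}$, together with $\omega_I$, $\Delta_I$ and $A_{I,n}$ for all dyadic $I\supseteq Q$, can be computed in at most $C((n+1)^3+L)$ operations.*

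4.3. *The acceptance step.* By Brownian scaling, a piece of (1) of length $h\le1$ started at $x$ is equivalent to the diffusion on $[0,1]$ started at $0$ with drift $a(y)=\sqrt h\,\alpha(x+\sqrt h\,y)$. This drift satisfies Condition 3 with $\varepsilon=K\sqrt h$ in place of $K$. Put $H=\log G_1^a(\omega)$.

PROPOSITION 7. *There is $\varepsilon_0=\varepsilon_0(d,\gamma)>0$ such that, for $\varepsilon\le\varepsilon_0$, we can generate a variable $\widehat H$ with $|\widehat H|\le\kappa L$ whose conditional mean, given all slots, is $H$. Its conditional expected work is at most $CL$.*

Propositions 5–7 are proved in the Appendix.

TREE ALGORITHM
1. DRAW THE POSITIVE EXCESSES UNDER $\widetilde{\mathrm P}$ AND COMPUTE $L$.
2. DRAW A POISSON NUMBER, WITH MEAN $2\kappa L$, OF CONDITIONALLY INDEPENDENT COPIES OF $\widehat H$.
3. FOR EACH COPY, TOSS A COIN WITH SUCCESS PROBABILITY $\frac12+\widehat H/(2\kappa L)$.
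4. IF ALL COINS SUCCEED, OUTPUT THE EXCESSES AND THE STORED VARIATES. OTHERWISE RESTART.

PROOF OF THEOREM 2. Given all slots, acceptance has probability $e^{H-\kappa L}$. The accepted slots therefore have law $e^H\mathrm P$, and the accepted path has law $G_1^a\mathbb W$.

The mean number of proposals is $\mathrm E[e^{\kappa L}]$. Steps 2–4 have conditional expected work at most $CL^2$. By (5) and Wald's identity, one piece has expected work at most $C$, and its accepted layer has mean at most $C$. Take $h=T2^{-k}$, with $k\ge0$ minimal subject to $h\le\min(1,\varepsilon_0^2/K^2)$. Joining $2^k$ pieces gives (i).

Acceptance depends on the slots only through the output of step 4. Given that output, the unused slots keep their independent truncated laws, which do not involve $\alpha$. Part (ii) now follows from Proposition 6. □

At a nondyadic time, summing (9) over levels shows that the rescaled path lies within $C(2^{-n}\theta_n)^{1/2}$ of its value at the preceding dyadic point of level $n$. It can thus be computed to any guaranteed tolerance $\delta$ with expected work polylogarithmic in $1/\delta$. Finitely many arbitrary times named in advance can be made endpoints of pieces, and are then sampled exactly.

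**5. Applying the algorithms.** The example in [3] is $\alpha(y)=\sin y$. Adding its lacunary harmonics gives the Weierstrass drift

$$
\alpha(y)=\sum_{n\ge0}2^{-\beta n}\sin(2^ny),\qquad \tfrac12<\beta<1 .
$$

It is $\beta$-Hölder and nowhere differentiable, so the function $\alpha^2+\alpha'$ does not exist. Conditions 1 and 2 hold with $\rho$ a multiple of $r^\beta$. The Grid Algorithm and Proposition 4 therefore apply.

In three dimensions, consider a particle diffusing in the flow

$$
\alpha(y)=(\sin y_3+\cos y_2,\ \sin y_1+\cos y_3,\ \sin y_2+\cos y_1).
$$

This field equals its own curl, so it is not a gradient. It satisfies Condition 3, and the Tree Algorithm samples its complete paths with expected work linear in $T$.

**6. Extensions and conclusions.** Global bounds are not needed for the existence of a path sampler. They can be removed by localization, as in [8].

PROPOSITION 8. *Let $\rho$ satisfy Condition 2, and fix an increasing sequence $(K_R)_{R\ge1}$ of positive numbers. Consider the drifts for which (1) does not explode and which satisfy Condition 1 within each ball $\{|z|\le R\}$, with $K_R$ and $K_R\rho$ in place of $K$ and $\rho$. This class has a path sampler.*

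PROOF. At position $x$, use the constants for $R=\lceil|x|+1+2\sqrt d\rceil$. In the Grid Algorithm, stop the path, the integrals $Z_j$ and the Poisson process at $\tau$, the minimum of $h$ and the exit time of $\omega$ from the unit ball. Only values of $\alpha$ in the ball of radius $R$ are then used. Proposition 2 bounds a supremum over time, so (2) still holds. The output is the diffusion stopped at $\tau$.

Join the pieces by the strong Markov property. The resulting path is bounded and uniformly continuous on $[0,T]$. So the values of $h$ are bounded below along it, and only finitely many pieces end with a unit displacement. Hence finitely many pieces cover $[0,T]$. □

This applies, for instance, to the Lorenz system with nondegenerate additive noise. We claim no cost bound or finite implementation in this generality.

Two questions remain open. First, we do not know whether finite expected total work is possible throughout Condition 2, in particular for $d=1$ and $1/2<\beta<1$. Second, for $d\ge2$ Theorem 1 rules out the Zygmund class $\rho(r)=r$, but it does not settle the smaller class of bounded drifts with a given Lipschitz constant. We have not optimized the constants, and we make no claim about practical speed.

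## APPENDIX

PROOF OF PROPOSITION 2. By monotone convergence we may assume that the family is finite. Then $N$ is a continuous submartingale, and Doob's inequality gives $\mathbb W_y[\sup_{t\le h}N_t\ge\lambda]\le v/\lambda$ for all $y$.

Let $\tau$ be the first time that $N$ equals $(k-1)\lambda$. By the triangle inequality, $N_{\tau+t}-N_\tau$ is at most the functional $N_t$ of the path shifted by $\tau$. The strong Markov property and induction on $k$ give the result. □

PROOF OF PROPOSITION 3. Let $Q_k=2^{-n}(k+[-1,1]^d)$ and

$$
\mu_n=\int_0^1\min(1,2^{-nd}t^{-d/2})\,dt .
$$

Direct integration gives $cs_n^{-2}\le\mu_n\le Cs_n^{-2}$. From the Gaussian density, the expected time spent in $Q_k$ during $[0,1]$ is at most $C\mu_n$ from any starting point. It is at least $c\mu_n$ from any starting point in $Q_k$.

(i) Let $R_n$ be the number of cubes $Q_k$ visited by time $1$. A point lies in at most $3^d$ cubes, so their total occupation time during $[0,2]$ is at most $2\cdot3^d$. The strong Markov property at the hitting times gives $c\mu_n\mathrm E[R_n]\le2\cdot3^d$. Hence

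$$
\mathrm E[R_n]\le Cs_n^2. \tag{10}
$$

The integral $Z_{n,k}(t)$ vanishes unless $Q_k$ is visited. By the Cauchy–Schwarz inequality and the Itô isometry,

$$
\mathrm E\sum_k|Z_{n,k}(t)|\le(\mathrm E[R_n])^{1/2}\Big(\sum_k\mathrm E[Z_{n,k}(t)^2]\Big)^{1/2}\le Cs_n\sqrt t .
$$

(ii) Here constants may depend on $\psi$. Write $Z=Z_{n,k}(1)$ and $\ell_k=\int_0^1|\psi(2^n\omega_s-k)|^2ds$, so that $\mathrm E[Z^2]=\mathrm E[\ell_k]$. The Burkholder–Davis–Gundy inequality and the Markov property give

$$
\mathrm E[Z^4]\le C\,\mathrm E[\ell_k^2]\le C\mu_n\mathrm E[\ell_k].
$$

By Hölder's inequality,

$$
\mathrm E|Z|\ge\mathrm E[Z^2]^{3/2}\,\mathrm E[Z^4]^{-1/2}\ge cs_n\mathrm E[\ell_k].
$$

The expected occupation density of $\mathbb W$ over $[0,1]$ is bounded below on $(1,2)^d$. So the sum of $\mathrm E[\ell_k]$ over the $2^{nd}$ relevant indices is at least $c\int|\psi|^2$. Thus $\mathrm E[V_n]\ge cs_n$. Part (i) and Proposition 2 with $\lambda=2v$ give $\mathrm E[V_n^2]\le Cs_n^2$. The Paley–Zygmund inequality completes the proof. □

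PROOF OF THEOREM 1(ii). The class is translation invariant, so take $x_0=0$. Suppose that $\sum s_n\rho(2^{-n})=\infty$.

*Step 1: amplitudes.* Let $g'$ be the right derivative of $g$. For $n\ge1$ put

$$
w_n=4^{-n}\big(g'(4^{-n})-g'(4^{1-n})\big)\ge0,
$$

and let

$$
\bar g(t)=\sum_{n\ge1}w_n\min(1,4^nt)=\int_0^t\sum_{n\ge1:\,4^{-n}>s}4^nw_n\,ds .
$$

The integrand telescopes to a value between $g'(4s)-g'(1)$ and $g'(s)$. Hence

$$
\tfrac14g(4t)-g'(1)t\le\bar g(t)\le g(t). \tag{11}
$$

Since $\sqrt2\le s_{n+1}/s_n\le2$, we have $\sum_ms_m\min(1,4^{n-m})\le5s_n$. The lower bound in (11) then gives

$$
\sum_ms_m\rho(2^{-m})\le20\sum_nw_ns_n+4g'(1)\sum_ms_m4^{-m}.
$$

The last sum converges, so $\sum w_ns_n=\infty$.

*Step 2: test drifts.* Choose a nonzero smooth function $\Psi$ with compact support in $(0,1)^d$ such that $\psi=\nabla\Psi$ satisfies $|\psi|\le1$. For $q\ge1$ let $D_q=2^{-q}(1,2)^d$. Let $\mathcal B_q$ be the countable family of finite sums

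$$
b(y)=\delta\sum_{n\ge q}w_n\sum_k\sigma_{n,k}\,\psi(2^ny-k),\qquad\sigma_{n,k}\in\{-1,0,1\},
$$

where $k$ is restricted by $2^{-n}(k+(0,1)^d)\subseteq D_q$.

The terms of each inner sum have disjoint supports. That sum is therefore bounded by $1$, and its second differences at scale $r$ are at most $C_\psi\min(1,4^nr^2)$. By (11), $|b|\le\delta g(1)$, and the second differences of $b$ are at most $\delta C_\psi\rho(r)$. Fix $\delta>0$ so small that $\mathcal B_q\subseteq\mathcal A(K,\rho)$ for all $q$. Each $b\in\mathcal B_q$ is the gradient of a smooth potential supported in $D_q$.

*Step 3: small densities.* Let $t_q=4^{-q}$. Let $V_{n,q}$ be the sum of $|Z_{n,k}(t_q)|$ over the same indices $k$. By Brownian scaling, $V_{n,q}$ has the law of $2^{-q}V_{n-q}$. Since $s_{n-q}\ge2^{-q}s_n$, Proposition 3(ii) gives

$$
\mathbb W[V_{n,q}\ge c_\psi4^{-q}s_n]\ge c_\psi,\qquad n\ge q.
$$

It follows that $\Sigma_q=\sum_{n\ge q}w_nV_{n,q}$ is infinite with probability at least $c_\psi$. Otherwise $\Sigma_q$ would be bounded on an event $A$ with $\mathbb W[A]>1-c_\psi$, whereas

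$$
\mathrm E[\mathbf 1_A\Sigma_q]\ge(\mathbb W[A]+c_\psi-1)\,c_\psi4^{-q}\sum_{n\ge q}w_ns_n=\infty .
$$

On $\{\Sigma_q=\infty\}$, choose each $\sigma_{n,k}$ opposite in sign to $Z_{n,k}(t_q)$, for more and more levels. This shows that $\inf_{b\in\mathcal B_q}G^b_{t_q}=0$ on that event.

*Step 4: conclusion.* Suppose that a path sampler exists, and run it on the drift $0$. Let $E_q$ be the event that it evaluates no point of $D_q$. For $t_q\le T$, Proposition 1 holds simultaneously for the countably many $b\in\mathcal B_q$. Step 3 therefore gives $\mathrm P[E_q]\le1-c_\psi$.

But the sets $D_q$ are disjoint and the sampler evaluates finitely many points. So $\mathrm P[E_q]\to1$, a contradiction. The potentials and all their derivatives also vanish outside $D_q$. Proposition 1, and with it the whole argument, thus applies to the richer evaluations. □

PROOF OF PROPOSITION 4. We take for $Z_j$ the limit of its dyadic Riemann sums. The estimates below show that this limit exists almost surely under every $\mathbb W^{\mathsf s}$. We first prove that $m_\pi(\mathsf s)=\int k_\pi\,d\mathbb W^{\mathsf s}$ can be computed to any prescribed accuracy. Write $C_{\mathsf s}$ for constants computable from $\mathsf s$.

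Under $\mathbb W^{\mathsf s}$, the path is a Brownian motion plus $\int_0^tv_s\,ds$, where the bridge drift $v$ satisfies $\int_0^h\|v_s\|_{L^2}ds\le C_{\mathsf s}$. Each half of each bridge, the second half being reversed in time, has density at most $C_{\mathsf s}$ with respect to a Wiener measure. So (10) holds under $\mathbb W^{\mathsf s}$ with constant $C_{\mathsf s}$.

Let $\varphi_k$ be predictable processes such that $\varphi_k$ vanishes until $Q_k$ is visited, and $\|\sum_k|\varphi_k(t)|\|_{L^2}\le\delta$ for all $t$. Treat the martingale part as in Proposition 3(i), and the drift part by the Cauchy–Schwarz inequality. This gives

$$
\sum_k\mathrm E\Big|\int_0^h\varphi_k\,d\omega^i\Big|\le C_{\mathsf s}s_n\delta .
$$

We use this twice. With $\varphi_k(t)=\Lambda(2^n\omega_t-k)$ and $\delta=1$, it shows that the levels above $n_1$ contribute at most $C_{\mathsf s}\sum_{n>n_1}b_ns_n$ to the mean of $N$. Next let $\varphi_k$ be the difference between this integrand and its left-point discretization with mesh $\eta$. Then $\delta=C_{\mathsf s}2^n\sqrt\eta$, which bounds the error of the Riemann sums at the remaining levels.

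The sequence $(Z_j)$ is thus approximated in $L^1(\mathbb W^{\mathsf s};\ell^1)$, to any prescribed accuracy, by an explicit locally Lipschitz function of finitely many Gaussian variables. Let $\pi$ have length $m$. Since $e^{-N}N^i/i!\le1$ for all $i$, the function $k_\pi$ on $\ell^1$ is bounded by $2^m$ and has Lipschitz constant at most $2^{m+1}$. So $m_\pi(\mathsf s)$ can be computed by finite-dimensional quadrature with an error bound. The same holds for $\mathrm E_{\mathbb W}[e^N]$, after a truncation controlled by (2).

A uniform variable can be compared with such a number after almost surely finitely many refinements. This is the series method of [10]. We draw $\pi$ by inversion from the probabilities $m_\pi(\varnothing)/\mathrm E_{\mathbb W}[e^N]$. To unveil $\omega_t$, we propose $y$ from its Gaussian law under $\mathbb W^{\mathsf s}$ and accept it with probability $2^{-m}m_\pi(\mathsf s\cup\{(t,y)\})$. The accepted value has the required conditional law. Each attempt succeeds with probability $2^{-m}m_\pi(\mathsf s)$, which is almost surely positive. □

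PROOF OF PROPOSITION 5. In the normal case let $f(z)=e^{-z^2/2}$. In the chi case put $\mu=\sqrt{k-1}\ge4$ and

$$
f(z)=(1+z/\mu)^{\mu^2}e^{-\mu z-z^2/2}\,\mathbf 1\{z>-\mu\}.
$$

The target density is proportional to $f$. We have $\log(1+t)\le t$, and $\log(1+t)\ge t-t^2$ for $|t|\le1/2$. So $f(z)\le e^{-z^2/2}$ everywhere and $f\ge e^{-6}$ on $[-2,2]$.

Let $U_i=\{z:4i\le z^2<4i+4\}$, which has length $|U_i|\le4$, and let $q=(1-p)/2$. For $z\in U_i$ put

$$
\phi(z)=\frac{|U_i|}{q^{i+1}}\Big(\frac{f(z)}{12}-\frac{p\,\mathbf 1\{i=0\}}{4(1-q)}\Big).
$$

Then $\phi\le(3e^{-2})^i\le1$ because $q\ge1/3$. Also $\phi\ge0$ because $p/2\le e^{-6}/12$.

Start with $i=0$ and perform at most $J-1$ rounds. In each round toss a fair coin. On heads, increase $i$ by one. On tails, draw $z$ uniformly from $U_i$ and return it with probability $\phi(z)$; if it is not returned, reset $i$ to $0$. If the rounds run out, return a uniform point of $U_0$. The bounds on the work and on $\zeta^2$ are immediate.

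When $J$ is geometric, each step is independently heads, tails or the end of the rounds, with probabilities $q$, $q$ and $p$. Starting from $i=0$, the density of returning $z\in U_i$ before the next reset is

$$
\frac{q^{i+1}\phi(z)}{|U_i|}+\frac{p\,\mathbf 1\{i=0\}}{4(1-q)}=\frac{f(z)}{12}.
$$

The procedure starts afresh at each reset, so its output has density proportional to $f$. □

PROOF OF PROPOSITION 6. *The law.* Let $Z$ be a standard Gaussian matrix with $d$ columns and at least $d$ rows. By invariance under orthogonal maps acting on the left, $Z\operatorname{ch}(Z^\top Z)^{-1}$ is a uniform orthonormal frame independent of $Z^\top Z$. So, given $Z^\top Z=W$, the matrix $Z$ is distributed as

$$
\widetilde Z\operatorname{ch}(\widetilde Z^\top\widetilde Z)^{-1}\operatorname{ch}(W), \tag{12}
$$

where $\widetilde Z$ is a fresh copy.

Condition on all earlier levels, and suppose first that $\boldsymbol\xi$ is standard Gaussian. Since $\Gamma_I=\Gamma_{I'}+\Gamma_{I''}$, the matrix $P$ has orthonormal columns. Applying $P^\top$ to the stacked matrices $F_{I'},F_{I''}$ gives $F_I$. Applying $P_\perp^\top$ gives a standard Gaussian matrix $Y$. The matrices $F_I,Y,W_{I'},W_{I''}$ are independent, and

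$$
W_I=Y^\top Y+W_{I'}+W_{I''},\qquad |F_{I'}|^2+|F_{I''}|^2=|F_I|^2+|Y|^2, \tag{13}
$$

where $|\cdot|$ is the Frobenius norm.

Apply (12) to $Y$ stacked with Gaussian matrices whose Gram matrices are $W_{I'}$ and $W_{I''}$. This shows that the split step draws from the correct conditional law given $(F_I,W_I)$. Applying (12) to $\mathbf u_\perp^\top\boldsymbol\xi$ shows the same for the leaf step.

By induction on depth, the generated pairs $(F_I,W_I)$ at each depth are independent and have the correct laws. Hence the generated $\xi_Q$ are independent standard normal vectors. The steps preserve (13) and the linear relation between $F_I,F_{I'},F_{I''}$. So the generated matrices agree with those computed from the generated $\xi_Q$.

*The bounds.* Fix $n$ and write $\theta=\theta_n$. By Proposition 5 and the definition of $L$, any $O(n+1)$ distinct variates of level $n$ have sum of squares at most $C\theta$. In particular, a fresh Bartlett factor with $k$ degrees of freedom is within $C\sqrt\theta$ of $\sqrt k\,\mathrm{Id}$.

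Call an interval with $m$ rows *large* if $m\ge C_1\theta$, where $C_1\ge2m_0$ is a sufficiently large constant. At a large interval, the logarithms of the eigenvalues of $2\widetilde W'/m$, $2\widetilde W''/m$ and $\widetilde W/m$ are bounded in absolute value by $C\sqrt{\theta/m}$. The same holds for $W_{[0,1]}/m$ at a large root.

If the logarithms of the eigenvalues of $W_I/m$ are bounded by $\delta$, the split formulas bound those of $2W_{I'}/m$ and $2W_{I''}/m$ by $\delta+C\sqrt{\theta/m}$. Along a line of descent these errors form a geometric series. So $|W_I-m\,\mathrm{Id}|\le C\sqrt{m\theta}$ for large intervals and their children, and $|R|\le C$ at large intervals.

On any line of descent, the first interval that is not large is either the root or the child of a large interval. In both cases it has $|W_I|\le C\theta$. By (13), this bound passes to its descendants. Thus $|W_I-m\,\mathrm{Id}|\le C\sqrt m\,\theta$ for all intervals with $m\ge m_0$.

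By (13), $|F_I|^2$ is at most $|F_{[0,1]}|^2$ plus the sum of $|Y|^2$ over the strict ancestors of $I$. At the large ancestors $|Y|\le C|\widetilde Y|$, so these contribute at most $C\theta$ in total. At the others, $|Y|^2$ is at most the decrease of $\operatorname{tr}W$ along the line, so the sum telescopes to at most $C\theta$. Therefore

$$
|F_I|^2\le C\theta,\qquad |S_{I,n}-m\,\mathrm{Id}|\le C\sqrt m\,\theta. \tag{14}
$$

At a leaf, (14) gives $|\xi_Q|^2\le C\theta_n$. This also holds at the levels drawn directly, and it extends the second bound in (14) to $m<m_0$. The recursion (6) contracts by the factor $1/\sqrt2$, so $|x_Q|^2\le C\theta_n$. This is the first bound in (9).

By (7),

$$
\Gamma_{I,n}-m\,\mathrm{Id}=x_Ix_I^\top-\mathrm{Id}+\sum_{\nu=l}^{n-1}\big(S_{I,\nu}-2^{\nu-l}\mathrm{Id}\big),
$$

which has norm at most $C\sqrt m\,\theta$. In particular $|\Gamma_{I,n}|\le Cm\theta$, so $|M_{I,n}|=|\operatorname{ch}(\Gamma_{I,n})^\top F_I|\le C\sqrt m\,\theta$. For $m<m_0$ the same bound on $M_{I,n}$ follows from the bounds on the rows. Substituting in (8) gives the second bound in (9).

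*The work.* Let $\mathcal I$ consist of the dyadic intervals containing $Q$, together with their siblings. We process the levels $\nu=0,\dots,n$ in turn. Suppose that we know $\Gamma_{I,\nu}$ for all $I\in\mathcal I$ of level at most $\nu$, and the rows of $\mathbf x$ in the leaf containing $Q$.

The splits along the ancestors of $Q$, and the step at that leaf, need no other input. They give $S$ and $M$ for the members of $\mathcal I$ with at least $m_0$ rows. They also give the rows of $\boldsymbol\xi$ in the leaf, which contains all smaller members. Then (6) and (7) restore the hypothesis at level $\nu+1$. Each $\omega_I$ is a sum of increments over members of $\mathcal I$.

In all we use $O((n+1)^2)$ variates and operations on matrices of bounded size. A variate is looked up in a binary tree in $O(n+1)$ operations. If it is new, it is generated in $O(J_v)$ operations. The total is at most $C((n+1)^3+L)$. □

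PROOF OF PROPOSITION 7. Assume $\varepsilon\le1$. Put $n_0=\lceil\log_2L\rceil$ and $\eta_n=(2^{-n}\theta_n)^{1/2}$. For $n=n_0+j$, $j\ge0$,

$$
\theta_n\le CL(1+j)^2,\qquad 2^{-n/2}\le\eta_n\le C(1+j)2^{-j/2},\qquad\eta_{n_0}^2\ge\tfrac12. \tag{15}
$$

Let $H_I=a(\omega_I)\cdot\Delta_I-\frac12|I|\,|a(\omega_I)|^2$ and $H_n=\sum_{I\in\mathcal D_n}H_I$. These are Riemann sums, so $H_n\to H$ in $L^2(\mathrm P)$.

Define the matrix of difference quotients

$$
(\nabla_I)_{ik}=|I|^{-1/2}\big(a_k(\omega_I+|I|^{1/2}e_i)-a_k(\omega_I)\big).
$$

For $I\in\mathcal D_n$ it has norm at most $C\varepsilon$, and it differs from the matrix $(\partial_ia_k(\omega_I))$ by at most $C\varepsilon\eta_n^\gamma$. We have

$$
H_{I'}+H_{I''}-H_I=\big(a(\omega_{I''})-a(\omega_I)\big)\cdot\Delta_{I''}-\tfrac14|I|\big(|a(\omega_{I''})|^2-|a(\omega_I)|^2\big),
$$

where $\omega_{I''}=\omega_I+\Delta_{I'}$. Write this quantity as $\langle\nabla_I,\Delta_{I'}\Delta_{I''}^\top\rangle+r_I$, with the Frobenius inner product. For $n\ge n_0$, Taylor's formula with (9) and (15) gives $|r_I|\le C\varepsilon\eta_n^{2+\gamma}$.

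For $Q\in\mathcal D_n$, $n\ge n_0$, let $Q_l$ be the interval of level $l$ that contains $Q$. Put $D_{n_0}=\nabla_{Q_{n_0}}$, and $D_l=\nabla_{Q_l}-\nabla_{Q_{l-1}}$ for $n_0<l\le n$. The matrix $D_l$ depends on $Q$ only through $Q_l$. Moreover $\sum_lD_l=\nabla_Q$ and $|D_l|\le C\varepsilon\eta_l^\gamma$. Define

$$
\Phi_n(Q)=2^nr_Q+\sum_{l=n_0}^n2^l\langle D_l,A_{Q_l,n}\rangle .
$$

By the definition of $A_{I,n}$, the average of $\Phi_n(Q)$ over $Q\in\mathcal D_n$ is $H_{n+1}-H_n$. By (9) and (15), with $j=n-n_0$,

$$
|\Phi_n(Q)|\le C\varepsilon\theta_n\sum_{l=n_0}^n2^{-(n-l)/2}\eta_l^\gamma
\le C\varepsilon L(1+j)^42^{-\gamma j/2}\le C\varepsilon L\,2^{-\gamma j/4}.
$$

In particular, $H=H_{n_0}+\sum_{n\ge n_0}(H_{n+1}-H_n)$ almost surely, and the series converges absolutely. By (9) and (15) we also have $|2^{n_0}H_{Q_{n_0}}|\le C\varepsilon L$.

Now draw $j\ge0$ with probability $\varpi_j$ proportional to $2^{-\gamma j/4}$. Put $n=n_0+j$, draw $Q$ uniformly from $\mathcal D_n$, and set

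$$
\widehat H=2^{n_0}H_{Q_{n_0}}+\Phi_n(Q)/\varpi_j .
$$

Its conditional mean is $H$, and $|\widehat H|\le C_2\varepsilon L$ for a constant $C_2$. Take $\varepsilon_0=\min(1,\kappa/C_2)$.

By Proposition 6, computing $\widehat H$ takes at most $C((n+1)^3+L)$ operations, including $O(1+j)$ evaluations of $\alpha$. Since $(n_0+1)^3\le CL$, the mean of this bound over $j$ is at most $CL$. □
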